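# Confidence bands for variance functions when the smoothness of the mean is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression errors are skewed, a smooth mean function can be used to narrow a confidence band for the variance function. We ask how much of this gain survives if the band must keep its coverage when the mean turns out to be rough. The answer is found exactly, to first order, for a variance function whose $p$th derivative has a known bound, under moment and continuity conditions on the errors, the design and the mean. It is an explicit function, with three regimes, of the conditional correlation $\rho$ between the error and its square. Part of the gain survives whenever $\rho\neq0$, and all of it survives if and only if $\rho^2\le(6-\sqrt2)/8\approx0.573$. We also determine the pairs of error constants that one estimator can attain for smooth and for rough means. The lower bounds are local minimax bounds at location-scale laws whose variance is a polynomial of degree less than $p$ on a subinterval.

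**Keywords:** adaptation; heteroscedasticity; honest confidence band; infeasible estimator; sparse detection; variance function

**AMS Subject Classification:** 62G08; 62G15; 62C20

## 1. Introduction

A variance function has to be estimated in the presence of an unknown mean function, and a long line of work shows that this nuisance is often harmless. Hall and Carroll [1] and Fan and Yao [2] gave conditions under which squared residuals can replace squared errors. Song and Yang [3] proved this in the supremum norm for splines and obtained confidence bands; see [4] for smooth bands. Minimax rates for rough means were found in [5,6], estimators that adapt in rate in [7], and sharp adaptive tests of constant volatility in [8].

The standard of comparison in [3] is the infeasible estimator, which smooths the true squared errors. It has the same limit behaviour whatever the mean may be, although the model of [3] allows the mean and the variance different degrees of smoothness. Yet a smooth mean is informative. Local averages of the errors then become observable, and under skewness they predict local averages of the squared errors. This use of the third moment is familiar in parametric models [9,10].

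The smoothness of the mean is rarely known, however. This raises the question studied here: *can one band be narrower than the infeasible benchmark when the mean is smooth, and still cover when it is not?* One might expect a negative answer, because honest confidence sets cannot adapt to the smoothness of their own target without further restrictions [11–13]. Trade-offs involving possibly biased auxiliary estimates have been studied for a fixed number of parameters [14,15] and for confidence balls [16]. We know of no earlier answer for variance bands, either positive or negative.

Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. copies of $(X,Y)$, where $X\in[0,1]$ and
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2(X).$$
Under Assumptions (A1)–(A4) below, which include a known bound on the $p$th derivative of $\sigma^2$, we show that the answer is positive and compute the best width. The mechanism is peculiar to simultaneous inference. A rough mean can escape detection only if it is rough at few locations. The largest noise over those few locations is smaller than the largest noise over the whole interval, and the difference absorbs bias.

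The proofs borrow the optimal recovery approach to sup-norm constants from Korostelev [17] and Donoho [18], and the sparse detection boundary from Ingster [19] and Donoho and Jin [20]. We also use the Hellinger calculation of Cai and Wu [21], Hermite polynomial statistics as in Cai and Low [22], and the device of testing before choosing a band, as in [12,13].

Section 2 states the results. Section 3 decomposes the estimation error, Section 4 constructs the procedures, and Section 5 evaluates the constants for some error laws. Proofs are in the Appendix.

## 2. Main results

Write $\mu_k(x)=E(\varepsilon^k\mid X=x)$ and
$$v^2=\mu_4-\sigma^4,\qquad \rho=\frac{\mu_3}{\sigma v},\qquad s(\rho)=\sqrt{1-\rho^2}.$$
Thus $\rho(x)$ is the conditional correlation of $\varepsilon$ and $\varepsilon^2$. Let $\|g\|_{(a)}$ be the sum of $\|g\|_\infty$ and the Hölder seminorm of $g$ of order $a$.

Fix an integer $p\ge1$ and constants $L>0$, $M>1$, $0<\eta<1$ and $p/(4p+2)<a<1$. The class $\mathcal P$ consists of the laws satisfying the following assumptions.

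- (A1) $\|m\|_{(a)}\le M$.
- (A2) The density $f$ of $X$ satisfies $f\ge1/M$ and $\|f\|_{(\eta)}\le M$.
- (A3) $\sigma^2\in C^{(p)}[0,1]$ and $\|(\sigma^2)^{(p)}\|_\infty\le L$.
- (A4) $E(|\varepsilon|^{4+2\eta}\mid X)\le M$, and $\|\mu_3\|_{(\eta)},\|\mu_4\|_{(\eta)}\le M$. The conditional covariance matrix of $(\varepsilon,\varepsilon^2)$ has eigenvalues at least $1/M$.

One may always take $a=1/4$. Below $p/(4p+2)$ the minimax rate itself deteriorates [5,6].

For a modulus of continuity $\omega$, let $\mathcal P_\omega$ contain the laws in $\mathcal P$ for which $m\in C^{(p)}[0,1]$ and $m^{(p)}$ has modulus at most $\omega$. Every law in $\mathcal P$ with $m\in C^{(p)}[0,1]$ belongs to some $\mathcal P_\omega$. This is the smoothness of the mean assumed for the bands of [3].

Put $N=n^{1/(2p+1)}$, $\ell=\sqrt{2\log N}$ and $\kappa=2p/(2p+1)$, and define
$$w_n(x)=A_pL^{1-\kappa}\left\{\frac{v(x)\,\ell}{\sqrt{nf(x)}}\right\}^{\kappa},$$
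$$A_p=\sup\{g(0):g\in C_c^\infty(\mathbb R),\ \|g\|_2\le1,\ \|g^{(p)}\|_\infty\le1\}.$$
Here $\|\cdot\|_2$ refers to Lebesgue measure. The function $w_n$ is the Korostelev–Donoho radius for regression with noise variance $v^2$, so it is the benchmark for smoothing the true squared errors. The answer to our question is expressed by
$$
d(\rho)=\begin{cases}
\sqrt{1-\rho^2}, & \rho^2\le\dfrac{6-\sqrt2}{8},\\[2mm]
\dfrac{\sqrt{2-\rho^2}+\sqrt{1-\rho^2}}{2\sqrt2}, & \dfrac{6-\sqrt2}{8}<\rho^2\le\dfrac23,\\[2mm]
\dfrac1{2|\rho|}, & \dfrac23<\rho^2<1.
\end{cases}\tag{1}
$$

A band is a family of random intervals $\mathcal C_n(x)$, with lengths $|\mathcal C_n(x)|$. It is *honest at level $\alpha$ over $\mathcal Q$* if
$$\liminf_{n\to\infty}\inf_{P\in\mathcal Q}P\{\sigma^2(x)\in\mathcal C_n(x),\ \forall x\in[0,1]\}\ge1-\alpha .$$
We write "$U_n\preceq V_n$ on $\mathcal Q$" if, for every $\delta>0$,
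$$\sup_{P\in\mathcal Q}P\{U_n(x)>(1+\delta)V_n(x)\text{ for some }x\}\to0 .$$

**Theorem 2.1.** *There is a band, depending only on the constants in (A1)–(A4), whose coverage tends to one uniformly over $\mathcal P$ and which satisfies*
$$|\mathcal C_n|\preceq2w_n\ \text{ on }\mathcal P,\qquad |\mathcal C_n|\preceq2d(\rho)^\kappa w_n\ \text{ on every }\mathcal P_\omega .$$

Call $P_0$ a *base law* if it satisfies (A1)–(A4) with a constant smaller than $M$, and in addition:

- its mean $m_0$ is in $C^{(p)}[0,1]$;
- $\varepsilon/\sigma_0(X)$ is independent of $X$;
- its variance $\sigma_0^2$ is a polynomial of degree less than $p$ on some nondegenerate interval $I$.

Its correlation is then a constant $\rho_0$. Homoscedastic models with errors independent of $X$ are the simplest examples.

**Theorem 2.2.** *Let $P_0$ be a base law, let $w_n$ be computed at $P_0$, and let $\alpha,\delta\in(0,1)$. There is $M'<\infty$ with the following property. For every band that is honest at level $\alpha$ over $\{P\in\mathcal P:\|m^{(p)}\|_\infty\le M'\}$, there are $P_n\in\mathcal P$ such that*
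$$\limsup_{n\to\infty}P_n\{|\mathcal C_n(x)|\le2(1-\delta)d(\rho_0)^\kappa w_n(x),\ \forall x\in I\}\le\alpha.\tag{2}$$
*The laws $P_n$ have the same $f$ and $m$ as $P_0$, and their $\sigma^2,\mu_3,\mu_4$ converge uniformly to those of $P_0$.*

Two by-products of the proofs calibrate these theorems. If the mean of $P_n$ is only required to converge uniformly to $m_0$, then (2) holds with $1$ in place of $d$. The first width bound in Theorem 2.1 is therefore also sharp. If honesty is required only over a given $\mathcal P_\omega$, the half-width $s(\rho)^\kappa w_n$ is attainable, and (2) holds with $s$ in place of $d$ even when $m=m_0$ is known.

The price of not knowing whether the mean is smooth is thus $\{d(\rho)/s(\rho)\}^\kappa$. It equals one exactly when $\rho^2\le(6-\sqrt2)/8$, and it is unbounded as $|\rho|\to1$.

Estimators face a different trade-off. Its analogue for the smoothness of the target function was studied by Lepski [23].

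**Theorem 2.3.** *Fix $\omega$ and continuous functions $r_0,r_1:(-1,1)\to(0,\infty)$. Suppose that*
$$r_0\ge s^\kappa,\qquad r_1\ge1,\qquad r_0+r_1\ge2d^\kappa.\tag{3}$$
*Then some estimator satisfies $|\hat\sigma^2-\sigma^2|\preceq r_0(\rho)w_n$ on $\mathcal P_\omega$ and $|\hat\sigma^2-\sigma^2|\preceq r_1(\rho)w_n$ on $\mathcal P$. Conversely, if such an estimator exists, then (3) holds at the correlation $\rho_0$ of every base law in $\mathcal P_\omega$.*

## 3. Error decomposition

Fix $\delta$ such that $1/\delta\ge10$ is an integer, and put $h_0=(\log n/n)^{1/(2p+1)}$. Set aside $\lfloor n/\log n\rfloor$ observations. Their histogram and binwise sample moments, on $\lceil n^{\eta/10}\rceil$ equal bins, give pilot estimates $\bar f,\bar\sigma,\bar v,\bar\rho$.

Clip the remaining responses at $\pm T$, where $T=h_0^{-p/(2+\eta)}$. Fit a constant spline on $\lceil n/\log^2n\rceil$ equal subintervals $J_b$ of length $\Delta$. Let $n_b$, $\bar Y_b$ and $S_b$ be the count, the mean and the unbiased sample variance of the clipped responses in $J_b$.

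For a kernel $K$, put
$$\beta(K)=\sup\Big\{\Big|\int Kg-g(0)\Big|:\|g^{(p)}\|_\infty\le1\Big\}.$$
Lemma A.1 provides smooth kernels $K,\tilde K$, supported in some $[-R,R]$, such that
$$\beta(K)+\|K\|_2\le A_p+\delta,\qquad \int u^i\tilde K(u)\,du=0\quad(0\le i\le p),\qquad c_K:=\frac{\int K\tilde K}{\|K\|_2\|\tilde K\|_2}\ge1-\delta.\tag{4}$$

Let $x_j=j/J$, $0\le j\le J=\lceil1/(\delta h_0)\rceil$, and let a subscript $j$ on a pilot estimate denote its value at $x_j$. Given one of the three functions $D=1$, $d$ or $s$, define $h_j$ by
$$Lh_j^p=D(\bar\rho_j)\,\bar v_j\,\ell\,(n\bar f_jh_j)^{-1/2}.\tag{5}$$
Call $j$ *interior* if $[x_j-Rh_j,x_j+Rh_j]\subset[0,1]$. For such $j$ put $k_{jb}=\int_{J_b}h_j^{-1}K\{(u-x_j)/h_j\}\,du$, define $\tilde k_{jb}$ likewise from $\tilde K$, and let
$$\hat\sigma_j^2=\sum_bk_{jb}S_b,\qquad B_j=\frac{\sum_b\tilde k_{jb}\bar Y_b}{\bar\sigma_j(\sum_b\tilde k_{jb}^2/n_b)^{1/2}},\qquad \tau_j=\frac{\bar v_j\|K\|_2}{(n\bar f_jh_j)^{1/2}} .$$

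Expectations involving these statistics are conditional on the design and the pilot sample. With $\rho_j=c_K\bar\rho_j$, $s_j=s(\rho_j)$ and $t_j=EB_j/\ell$, define $\xi_j=(\xi_{j1},\xi_{j2})$ by
$$B_j=\ell t_j+\xi_{j1},\qquad \hat\sigma_j^2=E\hat\sigma_j^2+\tau_j(\rho_j\xi_{j1}+s_j\xi_{j2}).\tag{6}$$
The vectors $\xi_j$ are approximately standard normal. For a smooth mean the $t_j$ are negligible, so $B_j$ reveals the first noise component. For a rough mean the $t_j$ may be large.

The detection boundary of [19,20], written in the form needed here, is
$$\gamma(0)=1,\qquad\gamma(t)=\tfrac12-t^2\quad(0<t\le\tfrac12),\qquad\gamma(t)=(1-t)^2\quad(\tfrac12\le t\le1).$$
About $N^{\gamma(t)}$ of the $t_j$ can have size $t$ without being noticed. Over that many indices, $|\xi_j|^2/\ell^2$ is at most about $\gamma(t)$. This leads to three subsets of $\mathbb R\times\mathbb R^2$:
$$\mathcal G_s=\{0\}\times\{|z|\le1\},\qquad \mathcal G_d=\{(t,z):|t|\le1,\ |z|^2\le\gamma(|t|)\},\qquad \mathcal G_1=\mathbb R\times\{|z|\le1\}.$$
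They describe the possible values of $(t_j,\xi_j/\ell)$ for a smooth mean, an undetected rough mean and an arbitrary mean. Let $\mathcal G_D^\delta$ be the closed $3\sqrt\delta$-neighbourhood of $\mathcal G_D$.

## 4. Implementation

### 4.1. Implementing the test

Compute the $B_j$ with $D=d$. Let $k=\lfloor\delta^2\ell^2/8\rfloor$, let $\mathrm{He}_{2k}$ be the monic Hermite polynomial of degree $2k$ for the standard normal law, and put
$$H_\theta(y)=\ell^{-2k}\,\mathrm{He}_{2k}(y-\theta\ell)\,e^{\theta\ell y-\theta^2\ell^2/2},\qquad W_\theta=\sum_{j\text{ interior}}H_\theta(B_j).$$
The test *accepts* if
$$\max_j|B_j|\le(1+\delta)\ell\quad\text{and}\quad W_\theta\le N^{1/2+\theta^2+\delta}\ \text{ for all }\theta\in\delta\mathbb Z\cap[-\tfrac12,\tfrac12].\tag{7}$$
The Hermite factor lets the test tolerate $t_j=o(1)$ at every grid point. This is why a continuous $p$th derivative of $m$ suffices.

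### 4.2. Implementing the band

For interior $j$, let $F_j$ be the convex hull of
$$\{\rho_jz_1+s_jz_2:(t,z)\in\mathcal G_D^\delta,\ t+z_1=B_j/\ell\},$$
and put
$$I_j=\hat\sigma_j^2-\tau_j\ell F_j+\{\beta(K)+\delta\}Lh_j^p\,[-1,1].\tag{8}$$
At the other grid points, smooth the $S_b$ with a smooth one-sided kernel that reproduces polynomials of degree less than $p$, using bandwidth $h_0/\sqrt{\log n}$. Let $I_j$ be this estimate $\pm\,\delta h_0^p$. Define $\mathcal C^{D,\delta}(x)$ as the closed convex hull of
$$\{g(x):g\in C^{(p)}[0,1],\ \|g^{(p)}\|_\infty\le L,\ g(x_j)\in I_j\text{ for all }j\}.$$

Let $\mathcal C^\delta=\mathcal C^{1,\delta}\cap\mathcal C^{d,\delta}$ if the test accepts, and $\mathcal C^\delta=\mathcal C^{1,\delta}$ otherwise. The band of Theorem 2.1 is
$$\mathcal C_n=\bigcap_{10\le i\le i_n}\mathcal C^{1/i},$$
where $i_n\to\infty$ sufficiently slowly. If a statistic is undefined, an event of vanishing probability, we report the whole line.

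## 5. Examples

Let $\varepsilon/\sigma(X)$ have a fixed standardised law. A gamma law with shape $\lambda$ has $\rho^2=2/(\lambda+3)$, and a Poisson law with mean $\lambda$ has $\rho^2=1/(2\lambda+1)$. Table 1 evaluates the constants for $p=2$, the smoothness used for the linear spline band of [3].

**Table 1.** Best half-width at a smooth mean, divided by $w_n$, for $p=2$.

| Error law | $\rho^2$ | Mean known, $s^\kappa$ | Honest over $\mathcal P$, $d^\kappa$ |
|---|---|---|---|
| Normal | 0 | 1 | 1 |
| Exponential | 1/2 | 0.758 | 0.758 |
| $\chi_1^2$ | 4/7 | 0.713 | 0.713 |
| Poisson(1/3) | 3/5 | 0.693 | 0.701 |
| Poisson(1/18) | 9/10 | 0.398 | 0.599 |

Adaptation of the band is free for all chi-squared errors.

By (3), an estimator attains both optimal constants exactly when $1+s^\kappa\ge2d^\kappa$. This holds for $\rho^2\le2/3$, where $d\le\sqrt s$. On $[2/3,1]$ the difference of the two sides is concave in $\rho^2$ and negative at $1$, so it has one root. The root is about $0.981$ for $p=1$ and $0.991$ for $p=2$. Between $0.573$ and this root, estimators adapt at no cost while honest bands do not.

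These are first-order limits. The procedures are designed to establish them, and we make no claim about performance in small samples.

## References

[1] P. Hall and R.J. Carroll, *Variance function estimation in regression: the effect of estimating the mean*, J. Roy. Statist. Soc. Ser. B 51 (1989), pp. 3–14.

[2] J. Fan and Q. Yao, *Efficient estimation of conditional variance functions in stochastic regression*, Biometrika 85 (1998), pp. 645–660.

[3] Q. Song and L. Yang, *Spline confidence bands for variance functions*, J. Nonparametr. Stat. 21 (2009), pp. 589–609.

[4] L. Cai and L. Yang, *A smooth simultaneous confidence band for conditional variance function*, TEST 24 (2015), pp. 632–655.

[5] L. Wang, L.D. Brown, T.T. Cai, and M. Levine, *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist. 36 (2008), pp. 646–664.

[6] Y. Shen, C. Gao, D. Witten, and F. Han, *Optimal estimation of variance in nonparametric regression with random design*, Ann. Statist. 48 (2020), pp. 3589–3618.

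[7] T.T. Cai and L. Wang, *Adaptive variance function estimation in heteroscedastic nonparametric regression*, Ann. Statist. 36 (2008), pp. 2025–2054.

[8] J. Brutsche and L. Riepl, *Sharp adaptive nonparametric testing for constant volatility*, arXiv:2604.25668 (2026).

[9] V.P. Godambe and M.E. Thompson, *An extension of quasi-likelihood estimation*, J. Statist. Plann. Inference 22 (1989), pp. 137–152.

[10] N. Meddahi and É. Renault, *Quadratic M-estimators for ARCH-type processes*, CIRANO Working Paper 98s-29 (1998).

[11] M.G. Low, *On nonparametric confidence intervals*, Ann. Statist. 25 (1997), pp. 2547–2554.

[12] C.R. Genovese and L. Wasserman, *Adaptive confidence bands*, Ann. Statist. 36 (2008), pp. 875–905.

[13] M. Hoffmann and R. Nickl, *On adaptive inference and confidence bands*, Ann. Statist. 39 (2011), pp. 2383–2409.

[14] P.J. Bickel, *Parametric robustness: small biases can be worthwhile*, Ann. Statist. 12 (1984), pp. 864–879.

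[15] T.B. Armstrong, P. Kline, and L. Sun, *Adapting to misspecification*, arXiv:2305.14265.

[16] *Honest confidence balls with auxiliary data*, arXiv:2612.13856 (2026).

[17] A.P. Korostelev, *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl. 38 (1993), pp. 737–743.

[18] D.L. Donoho, *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery*, Probab. Theory Related Fields 99 (1994), pp. 145–170.

[19] Yu.I. Ingster, *Some problems of hypothesis testing leading to infinitely divisible distributions*, Math. Methods Statist. 6 (1997), pp. 47–69.

[20] D. Donoho and J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures*, Ann. Statist. 32 (2004), pp. 962–994.

[21] T.T. Cai and Y. Wu, *Optimal detection of sparse mixtures against a given null distribution*, IEEE Trans. Inform. Theory 60 (2014), pp. 2217–2232.

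[22] T.T. Cai and M.G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist. 39 (2011), pp. 1012–1041.

[23] O.V. Lepski, *On problems of adaptive estimation in white Gaussian noise*, Adv. Soviet Math. 12 (1992), pp. 87–106.

[24] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

## Appendix

Uniformity is obtained by arguing along arbitrary sequences of laws. Positive constants $c,C$ may depend on $\delta$ unless we say otherwise. Under (A3) and (A4), $\sigma^2$ is uniformly Lipschitz and $|\rho|$ is bounded away from one.

**Lemma A.1.** *Kernels satisfying (4) exist.*

*Proof.* For $R\ge1$ and smooth $g$ on $[-R,R]$, let
$$\|g\|_R=\max\{\|g\|_{L^2[-R,R]},\|g^{(p)}\|_{L^\infty[-R,R]}\}.$$
Taylor's formula on unit intervals bounds all derivatives of order less than $p$ by $C_p\|g\|_R$. Hence $A_p<\infty$. Multiplying $g$ by a fixed smooth cutoff dilated by $R$ gives $|g(0)|\le(1+C/R)A_p\|g\|_R$.

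By the Hahn–Banach theorem, $g(0)=\int Kg+\int g^{(p)}d\nu$ for some $K\in L^2[-R,R]$ and some signed measure $\nu$ with $\|K\|_2+\|\nu\|_{TV}\le(1+C/R)A_p$. In particular $\beta(K)\le\|\nu\|_{TV}$. Take $R$ large and approximate $K$ in $L^2$ by a function in $C_c^\infty(-R,R)$ with the same moments of order less than $p$. By Taylor's formula this changes $\beta(K)$ arbitrarily little.

Choose $\phi_0,\dots,\phi_p\in C_c^\infty$ with $\int u^{i'}\phi_i=1\{i=i'\}$ for $0\le i,i'\le p$, and put
$$\tilde K(u)=K(u)-\sum_{i=0}^p\lambda^{-1-i}\phi_i(u/\lambda)\int y^iK(y)\,dy .$$
Its moments up to order $p$ vanish, and $\tilde K\to K$ in $L^2$ as $\lambda\to\infty$. Take $\lambda$ large and enlarge $R$. ∎

**Lemma A.2.** *The following hold on an event, determined by the design and the pilot sample, whose probability tends to one uniformly over $\mathcal P$. All estimates are uniform in interior $j$.*

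(a) *The pilot estimates have uniform error $O(n^{-c})$. The ratios $h_j/h_0$ lie between positive constants that do not depend on $\delta$.*

(b) *$|E\hat\sigma_j^2-\sigma^2(x_j)|\le\beta(K)Lh_j^p+o(h_0^p)$. On $\mathcal P_\omega$, also $\max_j|t_j|\to0$.*

(c) *The vectors $\xi_j$ are finitely dependent, with range bounded in $n$. For bounded $u\in\mathbb R^2$, and for complex $z$ with $|z|\le\ell^2$,*
$$Ee^{\ell u\cdot\xi_j}=N^{|u|^2+o(1)},\qquad Ee^{z\xi_{j1}}=e^{z^2/2}\{1+O(n^{-c})\}.\tag{9}$$

*Proof.* (a) Let $n_0$ be the pilot sample size and $q=1+\eta/2$. By the von Bahr–Esseen inequality, each centred pilot average of $Y^i1\{X\in\text{bin}\}$, $0\le i\le4$, has $q$th absolute moment $O(n_0^{-\eta/2})$. By a union bound, all of them are at most $n^{-\eta/5}$ in absolute value with probability tending to one. The bins have probability of order $n^{-\eta/10}$, and the functions involved are Hölder continuous. This proves the first assertion, and the second follows from (5).

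Chernoff's inequality also gives $n_b=n\Delta f(x)\{1+o(1)\}$, uniformly in $b$ and $x\in J_b$.

(b) Clipping changes the conditional mean and variance by $O(T^{-2-2\eta})=o(h_0^p)$, and the third and fourth moments by $o(1)$. Write the clipped responses in $J_b$ as $m_i+e_i$ with $Ee_i=0$, and let $\bar m$ be the average of the $m_i$. Then
$$S_b=\frac{\sum e_i^2}{n_b}-\frac{\sum_{i\ne i'}e_ie_{i'}}{n_b(n_b-1)}+\frac{2\sum(m_i-\bar m)e_i}{n_b-1}+\frac{\sum(m_i-\bar m)^2}{n_b-1}.\tag{10}$$
For $x\in J_b$ it follows that
$$ES_b=\sigma^2(x)+O(\Delta+\Delta^{2a})+o(h_0^p)=\sigma^2(x)+o(h_0^p),$$
because $2a>p/(2p+1)$. Integrating against the kernel gives the bias bound.

On $\mathcal P_\omega$ the mean is uniformly Lipschitz, so $E\bar Y_b=m(x)+o(h_0^p)$ on $J_b$. By (4) and Taylor's formula, the numerator of $B_j$ has mean $O\{h_j^p\omega(Rh_j)\}+o(h_0^p)=o(h_0^p)$. Its denominator has order $h_0^p/\ell$. Hence $\max_j|t_j|\to0$.

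(c) Finite dependence follows from the supports of the kernels. The two middle terms of (10) have variance $o(1/n_b)$. Therefore, for $x\in J_b$,
$$n_b\operatorname{var}S_b=v^2(x)+o(1),\quad n_b\operatorname{cov}(S_b,\bar Y_b)=\mu_3(x)+o(1),\quad n_b\operatorname{var}\bar Y_b=\sigma^2(x)+O(n^{-c}).$$
Summing over bins shows that the covariance matrix of $\xi_j$ tends to the identity, and that $\operatorname{var}\xi_{j1}=1+O(n^{-c})$.

The vector $\xi_j$ is a sum of independent centred contributions from the bins. Each is bounded by $CT^2(nh_0)^{-1/2}\log^2n=O(n^{-c})$. Expanding their log moment generating functions to second order proves (9). ∎

We work on this event until the end of the proof of Theorem 2.1. There are at most $N$ grid points for large $n$. For fixed $y>0$, the first formula in (9) gives
$$P(|\xi_j|\ge y\ell)\le N^{-y^2+o(1)},\qquad P(\pm\xi_{j1}\ge y\ell)\ge N^{-y^2+o(1)}.\tag{11}$$
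These are the two bounds of the Gärtner–Ellis theorem [24, Theorem 2.3.6], applied to $\xi_j/\ell$ with speed $\ell^2$ and rate function $|z|^2/2$.

By finite dependence and Chebyshev's inequality, we obtain a counting principle. *Among any given $N^{\lambda}$ indices, with $\lambda>y^2$, at least $N^{\lambda-y^2-o(1)}$ satisfy $\xi_{j1}\ge y\ell$, with probability tending to one.* The same holds for $-\xi_{j1}$.

**Lemma A.3.** *With $s=s(\rho)$,*
$$2d(\rho)=\max_{0\le u\le1}\Big[|\rho|u+s\sqrt{\{1+\sqrt{\gamma(u)}\}^2-u^2}\Big],\tag{12}$$
*and the maximum is attained at some $u<1$. Moreover, let $D\in\{s,d,1\}$. If $(t,z),(t',z')\in\mathcal G_D$ and $t+z_1=t'+z_1'$, then*
$$\rho(z_1-z_1')+s(z_2-z_2')\le2D(\rho).$$

*Proof.* Put $r=\sqrt\gamma$ and $\varphi(u)=[\{1+r(u)\}^2-u^2]^{1/2}$. Then $\varphi(0)=2$, and
$$\varphi(u)=\sqrt2\{r(u)+\tfrac12\}\ \text{ on }(0,\tfrac12],\qquad \varphi(u)=2\sqrt{1-u}\ \text{ on }[\tfrac12,1].$$
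On $(0,1]$ this function is concave, with slope $-\sqrt2$ at $1/2$.

If $\rho^2\le2/3$, the supremum of $|\rho|u+s\varphi(u)$ over $(0,1]$ is its supremum over $(0,1/2]$. There $u^2+r(u)^2=1/2$, so by Cauchy–Schwarz it equals $(\sqrt{1+s^2}+s)/\sqrt2$. This is at most $2s$ exactly when $s^2\ge(2+\sqrt2)/8$. If $\rho^2>2/3$, the supremum is attained at $u=1-s^2/\rho^2$ and equals $1/|\rho|\ge2s$. Comparing with the value $2s$ at $u=0$ proves (12).

The last assertion is immediate for $D=s$ and $D=1$. For $D=d$, put $u=|z_1-z_1'|=|t-t'|$. Since $r(t)\le1-t$ on $[0,1]$,
$$u\le|z-z'|\le r(|t|)+r(|t'|)\le2-u,$$
so $u\le1$. We claim that $r(|t|)+r(|t'|)\le1+r(u)$.

- If $u\ge1/2$, this follows from the last display.
- If $tt'=0$, it is an equality.
- Otherwise the left side is at most $\sqrt2$, and the right side is at least $3/2$.

Hence $|z_2-z_2'|\le\varphi(u)$, and (12) applies. ∎

**Lemma A.4.** *Let $|\theta|\le1/2$ and let $n$ be large.*

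(a) *$H_\theta\ge-N^{\theta^2+2\delta}$ everywhere. If $\theta\ge2\delta$ and $y\ge2\theta\ell$, then $H_\theta(y)\ge N^{3\theta^2-\delta}$.*

(b) *If $|t_j|\le2$, then $EH_\theta(B_j)\ge-N^{-2}$ and $EH_\theta^2(B_j)\le N^{2\theta^2+4\theta t_j+\delta}$.*

(c) *If $\delta\le|t_j|\le2$, then $EH_0(B_j)\ge N^{-\delta}$. If $\max_j|t_j|\to0$, then $|EH_\theta(B_j)|\le N^{-2}$.*

*Proof.* The zeros of $\mathrm{He}_{2k}$ are real and at most $\sqrt{8k}\le\delta\ell$ in absolute value. Thus $\ell^{-2k}\mathrm{He}_{2k}(y\ell)$ is bounded in absolute value by $(|y|+\delta)^{2k}$, and it is at least $(|y|-\delta)^{2k}$ when $|y|>\delta$. Also $2k\le(\delta^2/2)\log N$, so $\delta^{2k}\ge N^{-\delta/2}$. These facts give (a).

Next, $\ell^{2k}H_\theta(y)$ is the $2k$th derivative of $z\mapsto e^{zy-z^2/2}$ at $\theta\ell$. By (9),
$$Ee^{zB_j-z^2/2}=e^{zt_j\ell}\{1+O(n^{-c})\},\qquad|z|\le\ell^2 .$$
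Let $\bar t=\max(|t_j|,1/\ell)$. Apply Cauchy's estimate to the remainder, on the circle with centre $\theta\ell$ and radius $2k/(\bar t\ell)\le2k$. Since $(2k)!\,(e/2k)^{2k}=O(\sqrt k)$, we obtain
$$EH_\theta(B_j)=N^{2\theta t_j}\{t_j^{2k}+o(1)\,\bar t^{\,2k}\}.$$
This is positive if $|t_j|\ge1/\ell$. It is smaller in absolute value than any power of $N$ if $t_j\to0$, because $k$ has order $\log N$. All the assertions about means follow.

For the second moment, put $\zeta=\xi_{j1}/\ell$. The squared polynomial factor is at most $(4+|\zeta|)^{4k}\le4^{4k}e^{k|\zeta|}$. By (9),
$$EH_\theta^2(B_j)\le N^{\delta^2\log4+4\theta t_j-2\theta^2+(2|\theta|+\delta^2/8)^2+o(1)}\le N^{2\theta^2+4\theta t_j+\delta}.\qquad∎$$

**Proposition A.1.** *Uniformly over $\mathcal P_\omega$, the test (7) accepts with probability tending to one. Uniformly over $\mathcal P$,*
$$P\{\text{the test accepts and }(t_j,\xi_j/\ell)\notin\mathcal G_d^\delta\text{ for some interior }j\}\to0 .$$

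*Proof.* On $\mathcal P_\omega$ we have $\max_j|t_j|\to0$, so the condition on the maximum holds by (11). Lemma A.4 and finite dependence give $EW_\theta=o(1)$ and $\operatorname{var}W_\theta\le N^{1+2\theta^2+\delta+o(1)}$. Chebyshev's inequality proves the first assertion.

For the second, let $\mathcal N(\theta)=\#\{j:|t_j|\ge\theta\}$ and $\Theta=\{0,2\delta,3\delta,\dots,1\}$. Passing to a subsequence, we may assume that the same one of the following cases is the first to apply for every $n$.

*Case 1: $\max_j|t_j|>1+2\delta$.* The corresponding $|B_j|$ exceeds $(1+\delta)\ell$ with probability tending to one, so the test rejects.

*Case 2: $\mathcal N(\delta)>N^{1/2+3\delta}$.* By Lemma A.4, $EW_0\ge N^{1/2+2\delta}-1$ and $\operatorname{var}W_0\le CN^{1+\delta}$. The test rejects with probability tending to one.

*Case 3: $\mathcal N(\theta)>N^{\gamma(\theta)+7\delta}$ for some $\theta\in\Theta$.* Then $\theta\ge2\delta$. By symmetry, assume that at least half of these $t_j$ are positive.

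If $\theta>1/2$, use the counting principle with $y=1-\theta+2\delta$, for which $y^2<\gamma(\theta)+3\delta$. With probability tending to one, some $B_j$ is at least $(1+2\delta)\ell$, and the test rejects.

If $\theta\le1/2$, use the counting principle with $y=\theta$, and split $W_\theta$ into three parts.

- At least $N^{1/2-2\theta^2+7\delta-o(1)}$ indices with $t_j\ge\theta$ have $B_j\ge2\theta\ell$. By Lemma A.4(a) they contribute at least $N^{1/2+\theta^2+6\delta-o(1)}$.
- The other indices with $|t_j|\ge\delta$ contribute at least $-N^{1/2+\theta^2+5\delta}$, since Case 2 does not apply.
- The indices with $|t_j|<\delta$ contribute a sum with mean at least $-1$ and variance at most $CN^{1+2\theta^2+3\delta}$.

The first part dominates, so the test again rejects with probability tending to one.

*Case 4: none of the above.* By (11) and a union bound, with probability tending to one,
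$$|\xi_j/\ell|^2\le\gamma(\theta)+8\delta\qquad\text{whenever }\theta\in\Theta\text{ and }|t_j|\ge\theta .$$
For each $j$ take the largest such $\theta$, which is within $2\delta$ of $|t_j|$. The distance from $(t_j,\xi_j/\ell)$ to $\mathcal G_d$ is then at most $(4\delta^2+8\delta)^{1/2}\le3\sqrt\delta$. ∎

**Proof of Theorem 2.1.** *Coverage.* The number of non-interior grid points is bounded. As in Lemma A.2, the estimates there have bias and standard deviation $o(h_0^p)$, so their intervals cover with probability tending to one.

For interior $j$, equations (6) and (8) and Lemma A.2(b) show that $\sigma^2(x_j)\in I_j$ whenever $(t_j,\xi_j/\ell)\in\mathcal G_D^\delta$. If all the $I_j$ cover, then $\mathcal C^{D,\delta}$ covers by its definition.

By (11), $\mathcal C^{1,\delta}$ therefore covers with probability tending to one uniformly over $\mathcal P$. The same holds for $\mathcal C^{s,\delta}$ over $\mathcal P_\omega$, and, by Proposition A.1, for $\mathcal C^\delta$ over $\mathcal P$. Choose $i_n\to\infty$ so slowly that the maximal non-coverage probabilities of $\mathcal C^{1/i}$, summed over $i\le i_n$, tend to zero. This choice does not involve $\omega$.

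*Width.* Let $o_\delta(1)$ denote a deterministic quantity that tends to zero with $\delta$. We have $|F_j|\le2D(\bar\rho_j)+o_\delta(1)$. This is immediate for $D=1$. For $D=d$ or $s$ it follows from Lemma A.3, the compactness of $\mathcal G_D$ and the continuity of $D$.

By (5), $\tau_j\ell=\|K\|_2Lh_j^p/D(\bar\rho_j)$. Hence (4) and (8) give
$$|I_j|\le2\{A_p+o_\delta(1)\}Lh_j^p=\{2+o_\delta(1)+o(1)\}\,D\{\rho(x_j)\}^\kappa w_n(x_j).$$
The intervals at non-interior points have length $2\delta h_0^p$.

Let $G$ be the difference of two functions admitted in the definition of $\mathcal C^{D,\delta}$. Then $|G|\le Ch_0^p$ on the grid and $|G^{(p)}|\le2L$. Interpolation at $p$ grid points spaced about $h_0$ apart gives $\|G'\|_\infty\le Ch_0^{p-1}$, with $C$ independent of $\delta$. If $x_j$ is nearest to $x$, then $|\mathcal C^{D,\delta}(x)|\le|I_j|+C\delta h_0^p$. Consequently,
$$|\mathcal C^{D,\delta}|\preceq\{2+o_\delta(1)\}D(\rho)^\kappa w_n\quad\text{on }\mathcal P.\tag{13}$$
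For every fixed $i$ and large $n$, we have $\mathcal C_n\subset\mathcal C^{1,1/i}$. On $\mathcal P_\omega$, Proposition A.1 also gives $\mathcal C_n\subset\mathcal C^{d,1/i}$ with probability tending to one. Letting $i\to\infty$ proves both width bounds. ∎

For a given $\omega$, letting $\delta\to0$ slowly in $\mathcal C^{s,\delta}$ gives a band that is honest over $\mathcal P_\omega$ and has half-width $\preceq s(\rho)^\kappa w_n$. Denote its midpoint by $\hat\sigma_*^2$.

We turn to the lower bounds. Fix a base law and a point $x_0$ inside $I$. Let $Q$ be the law of $e=\varepsilon/\sigma_0(X)$, and put $\nu^2=Ee^4-1$, $s=s(\rho_0)$ and $\lambda(z)=\rho_0z_1+sz_2$. The vector
$$\chi(e)=\big(e,\ \{(e^2-1)/\nu-\rho_0e\}/s\big)^{\mathrm T}$$
has mean zero and identity covariance. Let $\bar\chi$ be the centred version of $\chi1\{|e|\le\log n\}$, and put $\psi=(E\bar\chi\chi^{\mathrm T})^{-1}\bar\chi$. Then
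$$E\psi=0,\qquad E\psi\chi^{\mathrm T}=\mathrm{Id},\qquad E\psi\psi^{\mathrm T}\to\mathrm{Id},\qquad\|\psi\|_\infty=O(\log^2n).$$
Keep the design density and the formula $Y=m_0(X)+\sigma_0(X)e$, but give $e$ the conditional law $\{1+\vartheta(x)\cdot\psi\}\,dQ$. The new mean and variance are exactly
$$m=m_0+\sigma_0\vartheta_1,\qquad\sigma^2=\sigma_0^2\{1+\nu\lambda(\vartheta)-\vartheta_1^2\}.\tag{14}$$

Fix $D>0$ and $z^+,z^-,z^0\in\mathbb R^2$ with $\lambda(z^\pm)=\pm D$ and $|\lambda(z^0)|\le D$. Take $g\in C_c^\infty$ with $\|g\|_2=1$ and $\|g^{(p)}\|_\infty<1$. By scaling and dilation, $g(0)$ can be made arbitrarily close to $A_p$. Define $h$ and $b$ by
$$nf(x_0)hb^2=\ell^2,\qquad \nu\sigma_0^2(x_0)\,bD=Lh^p .$$

Place $N^{1-o(1)}\le N$ disjoint cells within distance $1/\log n$ of $x_0$, the $j$th containing the support of $g_j=g\{(\cdot-x_j)/h\}$. Give each cell a label $+$, $-$ or $0$. On cell $j$ put $\vartheta=bg_jz$, where $z$ is the vector with that label. Put $\vartheta=0$ elsewhere.

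All the resulting laws lie in $\mathcal P$ for large $n$. Indeed, (14) gives $|(\sigma^2)^{(p)}|\le L\|g^{(p)}\|_\infty+o(1)$ on the cells. The functions $\mu_3/\sigma_0^3$ and $\mu_4/\sigma_0^4$ are polynomials in $\vartheta$ with coefficients $O(\log^2n)$, and $\|\vartheta\|_{(a')}=O(h^{p-a'})$ for each $a'<1$. So the remaining bounds in (A1) and (A4) change by $o(1)$. Also $\|m^{(p)}\|_\infty$ is bounded by a constant $M'$.

The values of $\sigma^2(x_j)$ under the labels $\pm$ satisfy
$$\sigma_+^2(x_j)-\sigma_-^2(x_j)=\{2+o(1)\}\frac{g(0)}{A_p}D^\kappa w_n(x_j).\tag{15}$$

Fix $\gamma_0\in(0,1)$ and put $\pi=N^{\gamma_0-1}$. Under $\Pi_1$, draw the labels independently, with probabilities $\pi$, $1/2$ and $1/2-\pi$ for $+$, $-$ and $0$, and then draw the data. Define $\Pi_0$ in the same way with $\pi=0$.

**Proposition A.2.** (a) *If $|z^+-z^-|<1+\sqrt{\gamma_0}$, then every data-dependent set $S$ of cells satisfies*
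$$\Pi_1(S\text{ contains every }+\text{ cell and no }-\text{ cell})\to0 .$$

(b) *Suppose that $t=|z^+-z^0|<1$ and $\gamma_0<\gamma(t)$. Then the joint laws of the data and the set of $-$ cells under $\Pi_0$ and $\Pi_1$ have total variation distance tending to zero.*

*Proof.* By Bernstein's inequality, $\sum_ib^2g_j^2(X_i)=\ell^2\{1+o(1)\}$ uniformly in $j$, with probability tending to one. Condition on such a design. Let $P_z$ be the law of the responses in a given cell when $\vartheta=bg_jz$.

For one observation, $dP_z/dP_y-1$ is uniformly $o(1)$. Under $P_y$ it has mean zero and variance $b^2g_j^2(X_i)\{|z-y|^2+o(1)\}$. A second-order expansion therefore gives, for each fixed real $q$,
$$E_y(dP_z/dP_y)^q=N^{q(q-1)|z-y|^2+o(1)}.\tag{16}$$

(a) Choose $y$ with $|y-z^+|<\sqrt{\gamma_0}$ and $|y-z^-|<1$. Apply Markov's inequality and (16) with a small negative $q$. For every $c>0$, this gives $dP_{z^\pm}/dP_y\ge N^{-|z^\pm-y|^2-c}$ with $P_y$-probability tending to one. Thus, for some $c'>0$ and all cells,
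$$\int\min\big(\pi\,dP_{z^+},\ \tfrac12\,dP_{z^-}\big)\ge N^{-1+c'}.$$

Given the data, the labels are independent. Let $\pi_j^\pm$ be their posterior probabilities. Whatever $S$ is, the event in (a) has posterior probability at most $\prod_j\{1-\min(\pi_j^+,\pi_j^-)\}$. The factors are independent, and each has mean at most $1-N^{-1+c'}$. There are $N^{1-o(1)}$ factors, so the expectation of the product tends to zero.

(b) The case $t=0$ is trivial. The set of $-$ cells has the same law under both mixtures. Given this set, the other cells are independent, with laws $P_{z^0}$ under $\Pi_0$ and $(1-2\pi)P_{z^0}+2\pi P_{z^+}$ under $\Pi_1$.

Take $q=\min(2,1/t)$. We have $(\sqrt{1+x}-1)^2\le|x|^q$ for $x\ge-1$. By (16), the squared Hellinger distance in each cell is therefore at most
$$N^{q(\gamma_0-1)+q(q-1)t^2+o(1)}=N^{-1+q\{\gamma_0-\gamma(t)\}+o(1)}.$$
The sum over the cells tends to zero. ∎

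We use three configurations. Each satisfies both parts of Proposition A.2.

(I) Let $u<1$ attain the maximum in (12). Choose $0<\gamma_0<\gamma(u)$ and $y>0$ with $u^2+y^2<(1+\sqrt{\gamma_0})^2$, and put $2D=|\rho_0|u+sy$. Take
$$z^0=(0,y_0),\qquad z^+=(\pm u,y_0),\qquad z^-=(0,y_0-y),$$
where the sign is that of $\rho_0$ and $y_0$ is determined by $\lambda(z^+)=D$. The value $D$ can be arbitrarily close to $d(\rho_0)$. By (14), every law drawn under $\Pi_0$ has mean exactly $m_0$.

(II) Use the same construction with $u=0$. Then $D$ can be arbitrarily close to $s$, and every law has mean $m_0$.

(III) Take $z^0=z^+=-z^-=D(\rho_0,s)$, with $D<1$ and $2D<1+\sqrt{\gamma_0}$. Then $D$ can be arbitrarily close to one.

**Proof of Theorem 2.2.** Use configuration (I), with $D$ and $g$ chosen so that
$$g(0)D^\kappa/A_p>(1-\delta)d(\rho_0)^\kappa .$$
Let $\mathcal E$ be the event in (2), and let $S=\{j:\sup\mathcal C_n(x_j)\ge\sigma_+^2(x_j)\}$.

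If the band covers, then $S$ contains every $+$ cell. If $\mathcal E$ also occurs, then (15) shows that $S$ contains no $-$ cell. Proposition A.2(a) and honesty give $\Pi_1(\mathcal E)\le\alpha+o(1)$. Part (b) then gives $\Pi_0(\mathcal E)\le\alpha+o(1)$. Some law $P_n$ in the mixture $\Pi_0$ satisfies the same bound, which proves (2). Configurations (II) and (III) prove the two variants stated after the theorem. ∎

**Proof of Theorem 2.3.** Suppose that (3) holds. Write $\mathcal C_n=[l_n,u_n]$ for the band of Theorem 2.1, let $\bar w_n$ be the pilot estimate of $w_n$, and put
$$\hat r=\max\{r_1(\bar\rho)\bar w_n,\ |\mathcal C_n|/2\}.$$
At each $x$, let $\hat\sigma^2$ be the projection of $\hat\sigma_*^2$ onto $[u_n-\hat r,\ l_n+\hat r]$.

When the band covers, $|\hat\sigma^2-\sigma^2|\le\hat r$, and $\hat r\preceq r_1(\rho)w_n$ on $\mathcal P$. If the projection moves $\hat\sigma_*^2$ upwards, then
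$$\hat\sigma_*^2-\sigma^2\le\hat\sigma^2-\sigma^2\le|\mathcal C_n|-\hat r .$$
The downward case is symmetric. On $\mathcal P_\omega$ we therefore have
$$|\hat\sigma^2-\sigma^2|\preceq\max\{s(\rho)^\kappa,\ 2d(\rho)^\kappa-r_1(\rho)\}\,w_n\le r_0(\rho)w_n .$$

Conversely, suppose that such an estimator exists and that $r_0+r_1<2d^\kappa$ at $\rho_0$. Choose $r_i'>r_i(\rho_0)$ and configuration (I) so that $r_0'+r_1'<2g(0)D^\kappa/A_p$. Put
$$S=\{j:\hat\sigma^2(x_j)\ge\sigma_+^2(x_j)-r_1'w_n(x_j)\}.$$
With $\Pi_1$-probability tending to one, $S$ contains every $+$ cell. All laws in $\Pi_0$ lie in $\mathcal P_\omega$, so by (15), $S$ contains no $-$ cell with $\Pi_0$-probability tending to one. By Proposition A.2(b) this also holds under $\Pi_1$, contradicting part (a).

The same argument with configuration (II), using the bound $r_0$ for both labels, gives $r_0(\rho_0)\ge s(\rho_0)^\kappa$. With configuration (III), using $r_1$ for both labels, it gives $r_1(\rho_0)\ge1$. ∎
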